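\documentclass[reprint,amsmath,amssymb,prl]{revtex4-1}
\usepackage{hyperref}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\He}{\mathcal{H}}

\begin{document}

\title{An elementary proof of the slope, ramp and plateau\\
for free fermions with GUE levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the many-body spectral form factor $K(t)$ of free fermions
occupying the $N$ levels of a Gaussian unitary random matrix, at fixed
chemical potential. Liao, Vikram and Galitski described it by three
approximate formulas, which exhibit a slope, an exponential ramp and a
plateau. We prove this structure by elementary estimates of a single
determinant, without series expansions or path integrals. The three formulas
are not asymptotically exact, and we obtain their corrected forms. In
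particular, $\ln K\sim(2t/\pi)\ln(N/t)$ for $(N/\ln N)^{2/5}\ll t\ll N$,
and $N^{-1}\ln K$ has an explicit limit at every fixed $t/N>0$.
\end{abstract}

\maketitle

Free fermions in a chaotic medium form an integrable system, yet their
many-body levels inherit correlations from the single-particle spectrum.
Liao, Vikram and Galitski (LVG)~\cite{LVG} found that these correlations
produce an exponential ramp in the spectral form factor (SFF). At early
times they used a cluster expansion, a box approximation for the density of
states and an enumeration of random walks. At late times they used a
truncated trace expansion and a numerically tested approximation for Laguerre
polynomials. The errors in these steps were not estimated.

Two other approaches are closely related. Winer, Jian and Swingle~\cite{WJS}
treated the Majorana version of the model by a saddle-point expansion (see
also Ref.~\cite{LT}). Their slope and early ramp, obtained non-rigorously,
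have the form proved below. Flynn, Ikeda and Vidmar~\cite{FVI,IVF} solved
the analogous problem for the circular unitary ensemble exactly at integer
times, and compared it numerically with the Gaussian one. In mathematical
terms, the SFF is a determinant whose weight has about $2t/\pi$ zeros inside
the spectrum. Riemann--Hilbert analysis handles a fixed number of such
zeros~\cite{Krasovsky,Fahs}, but on the ramp their number grows with $N$. We
know of no earlier rigorous treatment of the ramp in the Gaussian model. The
one given here rests on two observations: at early times the zeros can be
removed one by one, and at late times the determinant splits into short
tridiagonal blocks.

\textit{Model}--- Let $h$ be drawn from the $N\times N$ Gaussian unitary
ensemble (GUE), with density proportional to $\exp(-\frac N2\Tr h^2)$ and
eigenvalues $\eps_k$. The Hamiltonian
$\hat H=\sum_{ij}\hat f_i^\dagger(h_{ij}-\mu\delta_{ij})\hat f_j$ acts on
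$L=2^N$ states. Summing over occupation numbers gives the SFF as
\begin{equation}
K(t)=\big\langle|\Tr e^{-i\hat Ht}|^2\big\rangle
=\Big\langle\prod_{k=1}^Nw(\eps_k)\Big\rangle ,
\end{equation}
where $w(x)=2+2\cos t(x-\mu)$. We write $\rho(x)=\sqrt{4-x^2}/2\pi$ for the
semicircle density on $[-2,2]$.

\textit{Results}--- The main result of LVG, their Eqs.~(4) and (5), is that
$K\approx K_1$ for $t\ll1$, $K\approx K_2$ for $1\ll t\ll N/\ln N$, and
$K\approx K_3$ for $t>\sqrt2N$. Here
\begin{align*}
K_1&=L^2\cos^{2N}\!\Big(\frac{\mu t}2\Big)
 \exp\Big[N\Big(\frac{J_1(2t)}t-1\Big)\cos\mu t\Big],\\
K_2&=\Big(\frac{Ne^{\gamma_E}}8\Big)^{t/4}
 \exp\Big[N\frac{J_1(2t)}t\cos\mu t\Big],\\
K_3&=L\exp\Big[-\frac{(4N^2-t^2)_+^{3/2}}{12\pi Nt}\Big],
\end{align*}
with $J_1$ the Bessel function and $\gamma_E$ Euler's constant. If
``$\approx$'' means that the ratio tends to one, these statements are false,
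as we show below. We therefore prove a corrected statement, covering all
three time windows and the gaps between them, and deduce the sense in which
the original one holds.

The slope is described by
\begin{equation}\label{eq:S}
S(t)=\int\!\rho\ln w
=2\sum_{k\ge1}(-1)^{k-1}\frac{J_1(2kt)}{k^2t}\cos k\mu t ,
\end{equation}
where the series comes from the Fourier expansion of $\ln w$. In particular
$S(t)=O(t^{-3/2})$. The late ramp is described by
\begin{equation}\label{eq:Phi}
\Phi(\tau)=\frac{\tau}{2\pi}\int_{-2}^2
\ell\Big(\frac{\sqrt{4-x^2}}{\tau}\Big)dx ,
\end{equation}
where $\ell(n)=\ln(n+1)$ for $n=0,1,2,\dots$, and $\ell$ is linear between
consecutive integers.

\medskip\noindent\textbf{Theorem.}
\textit{Fix $\mu\in\mathbb R$. There is $t_0\in(0,1)$ such that the following
hold for $N\ge2$. Both $t_0$ and the implied constants depend only on $\mu$.}

(a) \textit{For $0<t\le t_0$,}
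\begin{equation}
\ln K(t)=NS(t)+O(t).
\end{equation}

(b) \textit{For $t_0\le t\le N$,}
\begin{equation}
\ln K(t)=NS(t)+\frac{2t}\pi\ln\frac Nt+O(t+\ln N).
\end{equation}

(c) \textit{If $N\to\infty$ and $t/N\to\tau\in(0,\infty)$, then}
\begin{equation}
N^{-1}\ln K(t)\to\Phi(\tau).
\end{equation}

(d) \textit{For $t\ge2N$,}
\begin{equation}
\big|(K(t)/L)^{1/N}-1\big|\le e^{-(t-2N)^2/2N}.
\end{equation}

For $0\le s\le2$ we have $\ell(s)=s\ln2-(s-1)_+\ln\frac43$. Hence
$\Phi(\tau)=\ln2$ for $\tau\ge2$, and
\begin{equation}\label{eq:late}
\Phi(2\cos\phi)=\ln2-\frac{\ln(4/3)}\pi(2\phi-\sin2\phi)
\end{equation}
for $0\le\phi\le\pi/3$. The plateau time is thus $2N$ to leading order, as
LVG found. Their formulas hold on the scale of $\ln L$, up to a small
discrepancy in $K_3$.

\medskip\noindent\textbf{Corollary.}
\textit{Let $N\to\infty$ with $\mu$ fixed, and put
$d_i=N^{-1}\ln(K/K_i)$. If $t\to0$, then $d_1\to0$. If $t\to\infty$ and
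$t=o(N/\ln N)$, then $d_2\to0$. If $t>\sqrt2N$, then
$\limsup|d_3|<0.0015$, and $d_3\to0$ if $t\ge2N$.}
\medskip

The theorem also shows where the formulas fail. For $\mu=0$ and
$t=N^{-1/2}$, part (a) and $S=\ln4-t^2/4+O(t^4)$ give $K/L^2\to e^{-1/4}$,
whereas $K_1/L^2\to e^{-1/2}$. At $t=\sqrt N$, part (b) gives
$\ln K/\ln K_2\to4/\pi$. Just below the plateau, $K_3$ amounts to replacing
$\ln(4/3)$ by $1/4$ in Eq.~\eqref{eq:late}.

\textit{Details of calculation}--- Let $P$ be the orthogonal projection of
$L^2(\mathbb R)$ onto the functions $R(x)e^{-Nx^2/4}$, with $R$ a polynomial
of degree below $N$. For a function $v$, let $T[v]$ be the operator $PvP$ on
$\Ran P$. The joint density of the $\eps_k$ is the square of the Slater
determinant built from $\Ran P$. Therefore~\cite{Mehta}
\begin{equation}\label{eq:det}
\begin{aligned}
D[v]\equiv\Big\langle\prod_kv(\eps_k)\Big\rangle&=\det T[v],\\
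\Big\langle\sum_kv(\eps_k)\Big\rangle&=\Tr T[v].
\end{aligned}
\end{equation}
In particular $K=\det T[w]$, a classical identity that LVG also use.

At early times we study
\begin{equation}
F[v]=\ln D[v]-N\int\rho\ln v ,
\end{equation}
so that $F[w]=\ln K-NS$. A weight that is bounded above and away from zero,
and varies on the scale $1/t$, has $F=O(t)$. This gives (a), and shows that
the ramp comes from the real zeros of $w$. We move these zeros off the real
axis, one at a time, to the height $1/t$. Each move is an extremal problem
for one polynomial, and lowers $F$ by about $\ln(N/t)$. There are about
$2t/\pi$ zeros to move, which gives (b).

At late times we use the fact that $\Ran P$ is spanned by the first $N$
states $|0\rangle,\dots,|N-1\rangle$ of a harmonic oscillator, with
\begin{equation}\label{eq:osc}
x=\frac{a+a^\dagger}{\sqrt N},\qquad
\frac d{dx}=\frac{\sqrt N}2(a-a^\dagger).
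\end{equation}
These states fill an ellipse in phase space. Moreover $w=2+U+U^{-1}$, where
$U=e^{it(x-\mu)}$ shifts the momentum. Repeated shifts arrange the coherent
states in the ellipse into finite chains. On a chain of length $n$, the
operator $T[w]$ acts as a tridiagonal matrix of determinant $n+1$, which
gives (c). For $t>2N$ the shift exceeds the width of the ellipse, which
gives (d). Complete proofs are in the Supplemental Material below.

\textit{Discussion}--- By (b), the ramp dominates the slope when
$(N/\ln N)^{2/5}\ll t\ll N$, and there $\ln K\sim(2t/\pi)\ln(N/t)$. This
agrees with the crossover scale of LVG. For the circular ensemble, the
result of Refs.~\cite{FVI,IVF} can be written as $\ln K=t\,\ell(N/t)$. Part
(c) says that the GUE obeys this law locally at each energy. Our chains are
the phase-space counterpart of the residue classes modulo $t$ in those
works, and of Rains's decomposition of powers of a random unitary
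matrix~\cite{Rains}.

We have not determined the term of order $t$ in (b), which corresponds to
the constant $e^{\gamma_E}/8$ in $K_2$. As $\tau\to0$,
Eq.~\eqref{eq:Phi} gives $\Phi=(2\tau/\pi)[\ln(4/e\tau)+o(1)]$. This suggests
the constant $4/e$, but we prove (c) only at fixed $\tau$. Nor do we treat
the extension to non-Gaussian ensembles discussed by LVG.

\clearpage
\onecolumngrid
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}\textbf{\large Supplemental Material}\end{center}

Section~I contains three short estimates. Section~II proves parts (a) and (b)
of the theorem, and Sec.~III proves parts (c) and (d) and the corollary. The
letter $C$ denotes constants that depend at most on $\mu$. Besides
Eq.~\eqref{eq:det} and textbook identities for Hermite polynomials and
coherent states, we quote two results.
\begin{itemize}
\item The rate of convergence of the mean GUE density~\cite{GT}:
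$\big|\langle\#\{k:\eps_k\le x\}\rangle-N\int_{-\infty}^x\rho\,\big|\le C$
for all $x$ and $N$.
\item Bernstein's inequality~\cite{Boas}: an entire function $f$ of
exponential type at most $t$ that is bounded on $\mathbb R$ satisfies
$\sup_{\mathbb R}|f'|\le t\sup_{\mathbb R}|f|$.
\end{itemize}

\section*{I.\ Three estimates}

\subsection*{A.\ The mean level density}

For a locally Lipschitz function $f$, put
\[
\|f\|_*=\int_{-2}^2|f'|\,dx+\sup_x\frac{|f(x)-f(0)|}{1+x^2}.
\]
Let $\nu=\langle\sum_k\delta_{\eps_k}\rangle-N\rho\,dx$. Its distribution
function is bounded by $C$, so the mean number of levels outside $[-2,2]$ is
$O(1)$. Its total mass vanishes, and so does its second moment, because
$\langle\Tr h^2\rangle=N$. Thus
$\int(x^2-4)_+\,d\nu=\int(4-x^2)_+\,d\nu=O(1)$, by integration by parts. It
follows that
\begin{equation}\label{eq:tail}
\Big\langle\sum_{|\eps_k|>2}(1+\eps_k^2)\Big\rangle\le C .
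\end{equation}
Now integrate $f-f(0)$ against $\nu$, using integration by parts on $[-2,2]$
and Eq.~\eqref{eq:tail} outside. This gives the first of the bounds
\begin{equation}\label{eq:mean}
\Big|\Tr T[f]-N\int\rho f\Big|\le C\|f\|_* ,\qquad
F[v]\ge-C\|\ln v\|_*\quad(v>0).
\end{equation}
The second follows from the first and Jensen's inequality,
$\ln D[v]\ge\Tr T[\ln v]$.

\subsection*{B.\ Weights without zeros}

\noindent\textbf{Lemma 1.} \textit{Let $t>0$. If $\frac13\le v\le6$ and
$|v(x)-v(x')|\le6t|x-x'|$ on $\mathbb R$, then $F[v]=O(t)$.}
\medskip

\noindent\textit{Proof.} Since $\|\ln v\|_*\le Ct$, it suffices by
Eq.~\eqref{eq:mean} to show that $\ln D[v]\le\Tr T[\ln v]+Ct$. We begin with
an argument of Laptev and Safarov~\cite{LS}. Let $e$ be a unit eigenvector of
$T[v]$, with eigenvalue $\lambda\in[\frac13,6]$. By Taylor's theorem,
$\ln\lambda\le\ln v-(v-\lambda)/\lambda+C(v-\lambda)^2$. Take the expectation
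in $e$. The linear term vanishes, and $(v-\lambda)e=[v,P]e$. Summing over an
orthonormal eigenbasis gives
\[
\ln D[v]\le\Tr T[\ln v]+C\|[v,P]\|_{\rm HS}^2,\qquad
\|[v,P]\|_{\rm HS}^2=\iint|v(x)-v(x')|^2P(x,x')^2\,dx\,dx' .
\]
By Eq.~\eqref{eq:osc}, $[x,P]=|N\rangle\langle N-1|-|N-1\rangle\langle N|$
has trace norm $2$. So
$[e^{isx},P]=i\int_0^se^{irx}[x,P]e^{i(s-r)x}dr$ has trace norm at most $2s$.
Its operator norm is at most $2$, and hence
$\|[e^{isx},P]\|_{\rm HS}^2\le4s$. Finally,
\[
|v(x)-v(x')|^2\le C\min\{1,t^2(x-x')^2\}
\le\frac Ct\int_0^t|e^{isx}-e^{isx'}|^2\,ds ,
\]
so that $\|[v,P]\|_{\rm HS}^2\le(C/t)\int_0^t4s\,ds=O(t)$. \hfill$\square$

\subsection*{C.\ The smallest eigenvalue}

Let $f\in\Ran P$ be a unit vector, $\lambda=\langle f,wf\rangle$ and
$\theta=t(x-\mu)$. Equation~\eqref{eq:osc} gives $\|f'\|\le N$. Integrating
by parts and using $\sin^2\theta\le w$, we find
\[
2-\lambda=-2\int\cos\theta\,|f|^2\,dx
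=\frac2t\int\sin\theta\,(|f|^2)'\,dx\le\frac{4N}t\sqrt\lambda .
\]
Either $\lambda\ge1$, or the left side exceeds $1$. Therefore
\begin{equation}\label{eq:gap}
T[w]\ge\min\{1,(t/4N)^2\}.
\end{equation}

\section*{II.\ The slope and the early ramp}

\subsection*{A.\ Proof of part (a)}

Take $t\le t_0\le1/(2+|\mu|)$ and $v=\max(w,1)$. For $|x|\le1/t$ we have
$|t(x-\mu)|\le2<2\pi/3$, so $v=w$ there, and in particular on $[-2,2]$.
Elsewhere $0\le v-w\le t^2x^2$. By Eq.~\eqref{eq:tail}, the positive operator
$E=T[v-w]$ has trace at most $Ct^2$. Since $T[v]\ge1$ and $T[v]\ge E$,
\[
1\ge\frac{D[w]}{D[v]}=\det\big(1-T[v]^{-1/2}E\,T[v]^{-1/2}\big)
\ge1-\Tr E\ge1-Ct^2 .
\]
For $t_0$ small enough, Lemma~1 now gives $F[w]=F[v]+O(t^2)=O(t)$.
\hfill$\square$

\subsection*{B.\ Proof of part (b)}

Let $t_0\le t\le N$. The weight $w$ has double zeros at
$x_j=\mu+(2j+1)\pi/t$, $j\in\mathbb Z$. We move them to $x_j\pm iy_j$, with
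$0\le y_j\le1/t$, by setting
\[
W(x)=w(x)\prod_j\Big(1+\frac{y_j^2}{(x-x_j)^2}\Big).
\]
This weight increases with each $y_j$. If all $y_j$ equal $y$, the product
formula for the cosine gives $W=w+2\cosh ty-2$. In particular, we always have
$W\le w+2$.

\medskip
\textit{Step 1: all zeros to the height $1/N$.} Here $W=w+b$, where
$b=2\cosh(t/N)-2$ lies between $(t/N)^2$ and $2(t/N)^2$. Since
$w+b=e^{t/N}|1+e^{-t/N}U|^2$ and $w=|1+U|^2$, the mean of $\ln(1+b/w)$ over a
period is $t/N$. The interval $[-2,2]$ is covered by periods of total length
$O(1)$, so
\[
0\le N\int\rho\,\frac b{w+b}\le N\int\rho\ln\Big(1+\frac bw\Big)\le Ct .
\]
By Eq.~\eqref{eq:gap}, each eigenvalue $\lambda$ of $T[w]$ satisfies
$\ln(1+b/\lambda)\le Cb/(\lambda+b)$. The right side is convex in $\lambda$.
Jensen's inequality in each eigenvector therefore gives
\[
0\le\ln\frac{D[w+b]}{D[w]}\le C\Tr T\Big[\frac b{w+b}\Big]\le Ct .
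\]
The last step uses the previous display, Eq.~\eqref{eq:mean} and
$\|b/(w+b)\|_*\le Ct$. Hence $F[w]=F[w+b]+O(t)$.

\medskip
\textit{Step 2: one zero at a time to the height $1/t$.} For each $j$ with
$|x_j|\le2+\pi/t$ in turn, we raise $y_j$ from $1/N$ to $1/t$. Fix such a
$j$, and write
\[
y=y_j,\qquad z=x_j+iy,\qquad \xi=\frac{t(x-x_j)}{2\pi},\qquad
W(x)=t^2|x-z|^2v(x).
\]
The function $v$ does not depend on $y$. Whatever the other heights are,
\begin{equation}\label{eq:v}
\Big(\frac{\sin\pi\xi}{\pi\xi}\Big)^2\le v(x)\le2 .
\end{equation}
For the lower bound, take $y=0$ and use $W\ge w=4\sin^2\pi\xi$. For the upper
bound, take $y=1/t$ and use $W\le w+2\le t^2(x-x_j)^2+2$.

Consider the Gram determinant of $1,x,\dots,x^N$ for the weight
$ve^{-Nx^2/2}$, which does not depend on $z$. It is unchanged if we pass to
the basis $(x-z),(x-z)x,\dots,(x-z)x^{N-1},1$. It therefore equals the Gram
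determinant of the first $N$ of these vectors, times the squared distance of
$1$ from their span. The first factor is a $z$-independent multiple of
$D[W]$. Consequently
\begin{equation}\label{eq:one}
F[W]=\text{const}-\ln\Lambda_v(z),\qquad
\Lambda_v(z)=e^{N+2N\re g(z)}
\min_{\substack{\deg R\le N\\R(z)=1}}\int|R|^2\,v\,e^{-Nx^2/2}\,dx ,
\end{equation}
where $g(z)=\int\rho(x)\ln(z-x)\,dx$ and the constant does not depend on $z$.
The following estimate is proved in Sec.~II\,C.

\medskip
\noindent\textbf{Lemma 2.} \textit{Let $t_0\le t\le N$, $|x_j|\le2+\pi/t$ and
$1/N\le y\le1/t$, and let $v$ satisfy Eq.~\eqref{eq:v}. Then
$\ln\Lambda_v(z)=\ln y+O(t+\ln N)$. If $|x_j|<2$, the error is also
$O(1/\sigma_j)$, where $\sigma_j=\sqrt{1-x_j^2/4}$.}
\medskip

Up to these errors, each move lowers $F$ by $\ln(N/t)$. There are
$2t/\pi+O(1)$ moves. For the zeros with $|x_j|\le2-\pi/t$ we use the second
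error bound. By convexity of the integrand,
\[
\sum_{|x_j|\le2-\pi/t}\frac1{\sigma_j}
\le\frac t{2\pi}\int_{-2}^2\frac{dx}{\sqrt{1-x^2/4}}=t .
\]
For the $O(1)$ remaining zeros we use the first bound. If $W_*$ is the weight
after the last move, we obtain
\[
F[w+b]=F[W_*]+\frac{2t}\pi\ln\frac Nt+O(t+\ln N).
\]

\textit{Step 3: the final weight.} The function $W_*$ is entire, and is $w+b$
times a rational function, so it has exponential type $t$. On $\mathbb R$ we
have $b\le W_*\le6$, and hence $|W_*'|\le6t$ by Bernstein's inequality. Each
$x\in[-2,2]$ lies within $\pi/t$ of a zero $x_j$ that was raised in Step~2.
Therefore $W_*(x)\ge w(x)/[t(x-x_j)]^2\ge4/\pi^2>\frac13$ on $[-2,2]$.
Equation~\eqref{eq:mean}, the monotonicity of $D$ and Lemma~1 now give
\[
-C(t+\ln N)\le F[W_*]\le F[\max(W_*,\tfrac13)]\le Ct .
\]
The three steps together prove (b). \hfill$\square$

\subsection*{C.\ The cost of one zero}

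We now prove Lemma~2. The minimum in Eq.~\eqref{eq:one} is a Christoffel
function. Estimating it by conformal mapping and polynomial multipliers is a
classical technique~\cite{Szego,Nevai}. Write $z=m+1/m$ with
$m=e^{-\beta-i\varphi}$, $\beta>0$ and $0<\varphi<\pi$. Then
\[
g'=m,\qquad g=-\ln m+\tfrac12m^2,\qquad
x_j=2\cosh\beta\cos\varphi,\qquad y=2\sinh\beta\sin\varphi .
\]
In the range of the lemma $z$ is bounded, so $\beta=O(1)$. If $|x_j|<2$, put
$\sigma=\sigma_j$. Then $\sin\varphi\ge\sigma$, so for every $y>0$
\begin{equation}\label{eq:sigma}
\beta\le\frac y{2\sigma},\qquad\im\frac1m\ge\sigma .
\end{equation}

\textit{Lower bound.} Let $n=\lceil t+1\rceil$, so that $n=O(t)$ and
$|\xi|\le n$ on $[-2,2]$. Define a polynomial of degree $4n$ by
\[
q(x)=\Big(1-\frac{\xi^2}{n^2}\Big)^n\prod_{k=1}^n\Big(1-\frac{\xi^2}{k^2}\Big).
\]
For $k>n\ge|\xi|$ we have $1-\xi^2/k^2\ge(1-\xi^2/n^2)^{n^2/k^2}$, and
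$\sum_{k>n}n^2/k^2\le n$. The product formula for the sine and
Eq.~\eqref{eq:v} thus give $q^2\le v$ on $[-2,2]$. Also $q(z)\ge1$, since
$\xi$ is imaginary at $x=z$. Given $R$ with $\deg R\le N$ and $R(z)=1$, the
function
\[
f(\omega)=(Rq)(\omega+1/\omega)\;\omega^{N+4n}\,e^{-N\omega^2/2}\sqrt{1-\omega^2}
\]
is analytic in the unit disc and continuous on its closure. The
Cauchy--Schwarz inequality for its Taylor series, followed by the
substitution $x=2\cos\theta$, gives
\[
(1-|m|^2)|f(m)|^2\le\int_0^{2\pi}|f(e^{i\theta})|^2\frac{d\theta}{2\pi}
=\frac{e^N}\pi\int_{-2}^2|Rq|^2e^{-Nx^2/2}\,dx .
\]
On the left, $|f(m)|^2\ge e^{-2N\re g-8n\beta}|1-m^2|$, and
$(1-|m|^2)|1-m^2|\ge4e^{-2\beta}\sinh\beta\sin\varphi=2ye^{-2\beta}$. Hence
\[
\Lambda_v(z)\ge2\pi y\,e^{-(8n+2)\beta}.
\]
The exponent is always $O(t)$. For $|x_j|<2$ it is $O(1/\sigma)$, by
Eq.~\eqref{eq:sigma} and $y\le1/t$.

\medskip
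\textit{Upper bound.} Since $\Lambda_v\le2\Lambda_1$, it suffices to treat
the Gaussian weight. Let $\He_k$ be its monic orthogonal (Hermite)
polynomials. The squared norm of $\He_N$ is
$c_N=\sqrt{2\pi/N}\,N!/N^N\le Ce^{-N}$. The Gram identity of Step~2 and the
Christoffel--Darboux formula~\cite{Szego} give, respectively,
\begin{equation}\label{eq:CD}
\frac{e^Nc_N}{\Lambda_1(z)}=e^{F[\,|x-z|^2\,]}
=e^{-2N\re g(z)}\,
\frac{\im\big[\He_{N+1}(z)\overline{\He_N(z)}\,\big]}y .
\end{equation}
As $y\ge1/N$, we have $\|\ln|x-z|^2\|_*\le C\ln N$. Equation~\eqref{eq:mean}
then yields $\ln(\Lambda_1/y)\le C\ln N$, which completes the first claim of
the lemma.

Now let $|x_j|<2$. In terms of the real zeros $r_i$ of $\He_N$, put
\[
u=\frac{\He_N'}{N\He_N}=\frac1N\sum_i\frac1{z-r_i},\qquad
A=\frac1N\sum_i\frac1{|z-r_i|^2}.
\]
Then $\im u=-yA$, $|u'|\le A$ and $|u|^2\le A$. Since
$\He_{N+1}=(z-u)\He_N$, the right side of Eq.~\eqref{eq:CD} equals
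$(1+A)\,|\He_Ne^{-Ng}|^2$. We bound these two factors from below.

Hermite's equation $\He_N''-Nz\He_N'+N^2\He_N=0$ can be written as
\begin{equation}\label{eq:ric}
(u-m)(u-1/m)=-u'/N .
\end{equation}
Because $\im(1/m)>0$, we have $|u-1/m|\ge yA$. So $|u-m|\le1/(Ny)$ for every
$y>0$. Apply this at the height $Y=2y/\sigma$, where $1/(NY)\le\sigma/2$. As
$A$ decreases with the height and $z-m=1/m$, Eq.~\eqref{eq:sigma} gives
\begin{equation}\label{eq:A}
1+A(z)\ge1+A(x_j+iY)=\frac{Y-\im u(x_j+iY)}Y
\ge\frac{\sigma-1/(NY)}Y\ge\frac{\sigma^2}{4y}.
\end{equation}

For the second factor, let $B=(1-mu)\He_Ne^{-Ng}$. This function has no zeros
in the upper half-plane, and tends to $1$ as $y\to\infty$. By
Eq.~\eqref{eq:ric},
\[
\frac{B'}B=N(u-m)-\frac{mu'+m'u}{1-mu}=-\frac{m'}{1/u-m}.
\]
At every point $x_j+is$ with $s>0$ we have $\im(1/u)=sA/|u|^2\ge s$, so
$|1/u-m|\ge s-\im m=\im(1/m)\ge\sigma$. At the same point,
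$|m'|=|m|\,|z^2-4|^{-1/2}\le\min(1,1/s)\,s^{-1/2}$, whose integral over $s>0$
is $4$. Integrating down from infinity gives $|B(z)|\ge e^{-4/\sigma}$. For
$y\ge1/N$ we have $|u|\le2$ and $|1-mu|\le3$. Therefore
$|\He_Ne^{-Ng}|^2\ge e^{-8/\sigma}/9$.

Together with Eqs.~\eqref{eq:CD} and \eqref{eq:A}, this shows that
$\Lambda_1(z)\le Cy\,\sigma^{-2}e^{8/\sigma}\le y\,e^{C/\sigma}$.
\hfill$\square$

\section*{III.\ The late ramp and the plateau}

\subsection*{A.\ Proof of part (c)}

We evaluate $\Tr\ln T[w]$ with coherent states, a standard route to
semiclassical limits~\cite{Berezin,Lieb}. Let $\psi_{x,p}$ be the normalized
eigenvector of $a$ with eigenvalue $\sqrt N(x/2+ip)$. The resolution of the
identity gives
\begin{equation}\label{eq:coh}
\frac1N\ln K=\iint\frac{dx\,dp}{2\pi}\,
\big\langle P\psi_{x,p},\,(\ln T[w])\,P\psi_{x,p}\big\rangle,\qquad
\iint\frac{dx\,dp}{2\pi}\,\|P\psi_{x,p}\|^2=1 .
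\end{equation}
By Eq.~\eqref{eq:gap}, the spectrum of $T[w]$ stays in a fixed interval
$[c,4]$ with $c>0$. The first integrand is thus bounded by a constant times
$\|P\psi_{x,p}\|^2$. This squared norm is the probability that a Poisson
variable of mean $N(x^2/4+p^2)$ is less than $N$. It tends to $1$ inside the
ellipse $\mathcal E=\{x^2/4+p^2<1\}$ and to $0$ outside its closure, locally
uniformly. Since $\mathcal E$ has area $2\pi$, the second identity in
Eq.~\eqref{eq:coh} shows that the exterior contributes $o(1)$.

Fix $(x,p)\in\mathcal E$ such that no point $(x,p+j\tau)$, $j\in\mathbb Z$,
lies on the boundary. This excludes a set of measure zero. The integers $j$
for which the point lies in $\mathcal E$ form an interval $I\ni0$, of size
$n$ say. Put $e_j=U^j\psi_{x,p}$, which equals $\psi_{x,p+jt/N}$ up to a
phase. Then $\|Pe_j-e_j\|\to0$ for $j\in I$, and $\|Pe_j\|\to0$ for
$j\notin I$. Also $|\langle e_i,e_j\rangle|=e^{-(i-j)^2t^2/2N}\to\delta_{ij}$.
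Since $we_j=2e_j+e_{j-1}+e_{j+1}$, we obtain
\[
T[w]\,Pe_j=\sum_{i\in I}\Delta_{ij}\,Pe_i+o(1)\qquad(j\in I).
\]
Here $\Delta$ is the matrix indexed by $I$ with $2$ on the diagonal, $1$ on
the two adjacent diagonals and $0$ elsewhere. It is positive definite, and
$\det\Delta=n+1$.

It follows that $\langle Pe_0,f(T[w])Pe_0\rangle\to f(\Delta)_{00}$ for every
polynomial $f$. Uniform approximation on a compact subinterval of
$(0,\infty)$ containing the spectra extends this to $f=\ln$. By bounded
convergence,
\[
\frac1N\ln K\to\iint_{\mathcal E}\frac{dx\,dp}{2\pi}\,(\ln\Delta)_{00}
=\int_{-2}^2\frac{dx}{2\pi}\int_0^\tau dp\,\ln\big(n(x,p)+1\big),
\]
where $n(x,p)$ counts the points $(x,p+j\tau)$ in $\mathcal E$. In the last
step we grouped the points of each chain, whose contributions add up to
$\Tr\ln\Delta$. The chord of $\mathcal E$ at $x$ has length $\sqrt{4-x^2}$.
So as $p$ ranges over $[0,\tau)$, the count $n(x,p)$ has mean
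$s=\sqrt{4-x^2}/\tau$, and almost everywhere equals $\lfloor s\rfloor$ or
$\lceil s\rceil$. The inner integral is therefore $\tau\ell(s)$.
\hfill$\square$

\subsection*{B.\ Proof of part (d)}

Let $G=i(a^\dagger-a)/2$ and $\alpha=t/\sqrt N$, so that $U^{-1}GU=G+\alpha$.
For unit vectors $f_1,f_2\in\Ran P$ and $s\ge0$,
\[
\langle f_1,Uf_2\rangle=e^{-s\alpha}\langle e^{sG}f_1,Ue^{-sG}f_2\rangle .
\]
The operator $a$ preserves $\Ran P$ and has norm at most $\sqrt N$ there.
Normal ordering thus gives
\[
\|e^{\pm sG}f_k\|^2=e^{s^2/2}\|e^{\mp isa}f_k\|^2\le e^{s^2/2+2s\sqrt N}.
\]
Choosing $s=\alpha-2\sqrt N\ge0$, we find $\|PUP\|\le e^{-(t-2N)^2/2N}$.
Every eigenvalue of $T[w]/2$ lies within $\|PUP\|$ of $1$, and so does their
geometric mean $(K/L)^{1/N}$. \hfill$\square$

\subsection*{C.\ Proof of the corollary}

In the first window, $N^{-1}\ln K$ tends to $\ln4$ by (a), and so does
$N^{-1}\ln K_1$. In the second window, $N^{-1}\ln K$ tends to $0$ by (b), and
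so does $N^{-1}\ln K_2$.

In the third window, pass to a subsequence with
$t/N\to\tau\in[\sqrt2,\infty]$. If $\tau\ge2$, then $d_3\to0$ by (c), or by
(d) when $\tau=\infty$. Otherwise write $\tau=2\cos\phi$ with
$0<\phi\le\pi/4$. By Eq.~\eqref{eq:late}, $d_3\to\delta(\phi)$, where
\[
\pi\delta(\phi)=\frac{\sin^3\phi}{3\cos\phi}-(2\phi-\sin2\phi)\ln\frac43,
\qquad
\pi\delta'(\phi)=\sin^2\phi\,\Big(1+\frac{\tan^2\phi}3-4\ln\frac43\Big).
\]
Thus $\delta$ decreases from $\delta(0)=0$ to its minimum $-0.0013\ldots$ at
$\tan^2\phi=12\ln\frac43-3$, and then increases to
$\delta(\pi/4)=0.0007\ldots$\,. \hfill$\square$

\end{document}
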